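# Parallel Minimax Search for the Maximum of a Unimodal Function on an Arbitrary Communication Network: A Chain-Counting Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the maximum of a unimodal function of $d$ variables by noiseless evaluations, when each evaluation may use only some of the earlier results. The flow of information is an arbitrary finite partial order $P$ that does not depend on the course of the search. The error is the fraction of the domain on which the function exceeds its value at the reported point. Let $Z_P(\theta)$ be the sum of $\theta^{|C|}$ over all chains $C$ of $P$. We prove that the minimax expected error lies between $1/(4Z_P(1))$ and $2/Z_P(1/m_d)$, where $m_d=(2d)^{O(d)}$. The upper bound is attained by a single randomized rule that only compares values and is not told $P$. For deterministic root search the minimax interval length is exactly $1/Z_P(1)$. On a network whose messages cross one link per evaluation, the optimal exponential rate of convergence is $\ln(\rho+2)+O_d(1)$, where $\rho$ is the spectral radius of the network. Deterministic search in one variable, concave functions and unbounded domains are also treated.

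**Keywords:** Asynchronous Algorithm, Chain Polynomial, Communication Network, Function Evaluation, Minimax Analysis, Parallel Algorithm, Speed-up, Time Delay, Unbounded Search, Unimodal Function

## 1. Introduction and Problem Statement

When a design is tuned by long experiments, several laboratories or processors are put to work at once. They seldom work in lockstep. Trials start and finish at different times, reports travel with delays, and one site may hear from another only through intermediaries. Every experiment must therefore be planned from a part of the results obtained so far. The designer needs to know how much such a system can achieve and where each site should place its next experiment.

For a unimodal function of one variable, Kiefer [2] proved that Fibonacci search is minimax among deterministic sequential strategies. Synchronous rounds of $p$ evaluations are solved in [3,4], rounds of varying size in [5], and a delay of one or two periods in [6]. For the simpler problem of locating a root, every constant delay is solved in [7], and shared-memory machines are analyzed in [8]. Sequential search on an unbounded interval is studied in [9,10]. Verkhovsky [1] searches an unbounded interval with $p$ processors joined by a bus and by memory units shared between neighbors, and obtains a speed-up of order $\log p$. His paper prompts the question considered here: which property of the interconnection produces the speed-up?

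For several variables, sequential methods that use only function values are given in [11,12]. Bounds for synchronous rounds appear in [13] for convex functions, in [14] for comparison-based methods, and in [15] for stationary points. Woodworth et al. [16] introduced optimization on an arbitrary dependency graph, which is the model we use. Their lower bounds concern stochastic convex problems whose dimension grows with the graph, and depend on its depth and size. We know of no earlier characterization for arbitrary graphs in fixed dimension, even for one variable.

Let $X\subset\mathbb R^d$ be a bounded convex set with nonempty interior. Volume is denoted by $|\cdot|$ and scaled so that $|X|=1$.

**Definition 1.1.** A function $f:X\to\mathbb R$ is *unimodal* if, for every $t$, the set $L_t=\{f\ge t\}$ is convex and $|\{f=t\}|=0$. Continuity is not assumed. The *error* of a point $x$ is
$$\operatorname{err}(x)=|\{y\in X:f(y)>f(x)\}|.$$
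A function on an open interval is *strictly unimodal* if, for some point $s$ of the interval, it strictly increases for $x\le s$ and strictly decreases for $x\ge s$.

**Definition 1.2.** A *schedule* is a finite partially ordered set $P$ of experiments. Put $P_v=\{u:u<v\}$. A *strategy* selects an evaluation point, or *probe*, $x_v$ for each $v\in P$. The probe is a measurable function of a random seed and of the results $(x_u,f(x_u))$, $u\in P_v$. At the end all results are pooled and a point $\hat x$ is reported. The *minimax error* is
$$e(P)=\inf_{\text{strategies}}\ \sup_{f\text{ unimodal}}\ \mathbb E\operatorname{err}(\hat x).$$

Transitivity of the order means that results may be relayed.

**Definition 1.3.** The *chain polynomial* of $P$ is $Z_P(\theta)=\sum_C\theta^{|C|}$. The sum runs over all totally ordered subsets $C$ of $P$, including the empty one.

The goal of this paper is the following theorem.

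**Theorem 1.1.** *For every $d$ there is an integer $m_d=(2d)^{O(d)}$ such that, for every $X$ and every schedule $P$,*
$$\frac1{4Z_P(1)}\ \le\ e(P)\ \le\ \frac2{Z_P(1/m_d)}. \tag{1.1}$$
*The upper bound is attained by one randomized rule, which uses only comparisons of values and does not depend on $P$.*

The two sides of (1.1) differ by a constant factor in the number of processors. If every experiment of $P$ is replaced by $m_d$ simultaneous ones, the rule has expected error at most $8e(P)$; see (2.3). It then matches, up to the factor 8, the best strategy designed with full knowledge of $P$.

The rule draws each probe uniformly from a region around the best points known locally. Sampling of this kind is used in pure adaptive search [17], in nested sampling with enlarged ellipsoids [18], and in ranking-based optimization [19]. Excluding points by convexity goes back to [11,12]. Our contribution is the law (1.1) and the recursive inequality of Section 5, which controls such sampling on every partial order.

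**Remark 1.1.** Evaluations are exact, and only evaluations are counted. Computation and message length are not restricted. The schedule may be unknown, but it may not depend on the locations or outcomes of the probes. The constant $m_d$ is large, so the theorem is intended for fixed $d$.

## 2. Chains of a Schedule: Basic Properties

A set $D\subset P$ is a *down-set* if $P_v\subset D$ for all $v\in D$. Let $h$ be the size of a longest chain of $P$. Let $P^{(m)}$ be the schedule in which every experiment is replaced by $m$ mutually incomparable copies.

**Proposition 2.1.** *Let $D$ be a down-set, $\theta>0$, $K\ge1$, and let $m$ be a positive integer. Then*
$$Z_D(\theta)=1+\theta\sum_{u\in D}Z_{P_u}(\theta); \tag{2.1}$$
$$Z_D(\theta)\le(1+\theta)Z_{D\setminus\{v\}}(\theta)\quad\text{if $v$ is maximal in $D$}; \tag{2.2}$$
$$Z_{P^{(m)}}(\theta)=Z_P(m\theta); \tag{2.3}$$
$$Z_P(m\theta)\le\min\{m^hZ_P(\theta),\ Z_P(\theta)^m\}; \tag{2.4}$$
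$$Z_P(\theta/K)\le1+Z_P(\theta)/K. \tag{2.5}$$

*Proof.* Classifying the nonempty chains by their top element gives (2.1). This implies (2.2), since $P_v\subset D\setminus\{v\}$. A chain $C$ lifts to $P^{(m)}$ in $m^{|C|}$ ways, which gives (2.3).

The sum $Z_P(m\theta)$ counts, with weight $\theta^{|C|}$, the chains whose elements are colored with $m$ colors. A colored chain is determined by its color classes, and each class is a chain. Hence $Z_P(m\theta)\le Z_P(\theta)^m$. The remaining inequalities hold term by term. ∎

**Table 2.1. Chain polynomials of common schedules.**

| Schedule | $Z_P(\theta)$ |
|---|---|
| $n$ sequential probes | $(1+\theta)^n$ |
| $T$ rounds of $p$ probes | $(1+p\theta)^T$ |
| $n$ probes; result $i$ is available from probe $i+k$ on | $Z_n=Z_{n-1}+\theta Z_{n-k}$, with $Z_n=1$ for $n\le0$ |
| $p$ processors pool results after every $k$ steps, $T$ times | $\big(1+p((1+\theta)^k-1)\big)^T$ |

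## 3. Selection of the Next Probe

In both rules below, every experiment uses its own independent random numbers. Two probes in the domain then have equal values with probability zero, and we disregard this event.

### 3.1. One Variable

Let $f$ be strictly unimodal on an open interval, bounded or not. Let $\mu$ be a probability measure with a positive density on that interval.

For a down-set $D$, the *interval of uncertainty* $I_D$ is the open interval between the two probes of $D$ adjacent to its best probe. An endpoint of the domain replaces a missing neighbor, and $I_\emptyset$ is the whole domain. By unimodality, $I_D$ contains $s$ and every point better than the best probe. It contains at most one probe of $D$, and it can only shrink when $D$ grows.

**Rule 1.** Draw $x_v$ from $\mu$ conditioned on $I_{P_v}$.

**Remark 3.1.** A message needs to carry only the best probe and its two neighbors. Indeed, the best probe of a union of down-sets lies in the interval of uncertainty of each of them. Hence the triplet of the union is contained in the union of their triplets.

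### 3.2. Several Variables

Put $f=-\infty$ outside $X$. A probe that falls outside $X$ uses up its experiment. For a simplex $\Delta$, let $r\Delta$ be its dilation by the factor $r$ about its centroid. Set
$$\alpha=10d^2,\qquad\beta=110d^5.$$

**Definition 3.1.** Let $\Delta$ be a $d$-dimensional simplex whose vertices are probes of $D$ lying in $X$. Let $t(\Delta)$ be the least value of $f$ at its vertices. We call $\Delta$ *detecting* for $D$ if, for every point $z$ on the boundary of $\alpha\Delta$, the convex hull of $\Delta\cup\{z\}$ contains a probe of $D$ with value less than $t(\Delta)$.

This notion plays the role of the detecting triplet in [1]. Once the ranking of the probes is known, it is a semialgebraic condition on their coordinates.

**Proposition 3.1.** *If $\Delta$ is detecting, then $\Delta\subset L_{t(\Delta)}\subset\alpha\Delta$.*

*Proof.* The set $L_{t(\Delta)}$ is convex and contains the vertices of $\Delta$. If it had a point outside $\alpha\Delta$, it would contain a boundary point $z$ of $\alpha\Delta$, and hence the convex hull of $\Delta\cup\{z\}$. This contradicts Definition 3.1. ∎

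Fix a simplex $\Delta_0$ of largest volume in the closure of $X$. By maximality, every point of $X$ has barycentric coordinates at least $-1$ with respect to $\Delta_0$. Hence
$$X\subset(d+2)\Delta_0\subset\alpha\Delta_0. \tag{3.1}$$
Let $\Delta_D$ have the least volume among $\Delta_0$ and the detecting simplices of $D$, with ties resolved in a fixed way.

**Rule 2.** Draw $x_v$ uniformly from $\beta\Delta_{P_v}$. At the end report the best probe, or any point of $X$ if no probe lies in $X$.

Proposition 3.1 and (3.1) imply that
$$\operatorname{err}(\hat x)\le\alpha^d|\Delta_P|. \tag{3.2}$$

## 4. Search Against an Adversary

### 4.1. Search for a Root

In *root search* a number $s\in(0,1)$ is hidden, and a probe at $x$ reports whether $x\le s$.

**Theorem 4.1.** *Let $P$ be any schedule.*

1) *A deterministic root search has at most $Z_P(1)$ different runs as $s$ varies.*

2) *The least worst-case length of an interval containing $s$ that a deterministic root search can report is exactly $1/Z_P(1)$.*

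*Proof.* 1) Let $A_v$ be the set of positions that $x_v$ takes as $s$ varies, and put $A_D=\bigcup_{u\in D}A_u$. The set $A_D$ cuts the line into $|A_D|+1$ cells, each closed on the left.

Suppose that $s$ and $s'$ lie in one cell. Then their runs on the down-set $D$ coincide, because equal earlier answers give the same probe, and that probe does not separate $s$ from $s'$. In particular, $|A_v|\le|A_{P_v}|+1$. Induction with (2.1) gives $|A_D|+1\le Z_D(1)$.

2) The lower bound follows from part 1. For the upper bound, process the experiments in an order that extends $P$. Form $A_v$ by choosing one point, not used before, inside each cell into which $A_{P_v}$ cuts $(0,1)$. By (2.1), $|A_D|+1=Z_D(1)$ for every down-set $D$. Finally, move the points of $A_P$ to equally spaced positions without changing their order.

Experiment $v$ probes the point of $A_v$ in the cell of $A_{P_v}$ that contains $s$. To see that this is possible, we show by induction that the results of a down-set $D$ identify the cell of $A_D$ containing $s$.

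Let $q\in A_u$, $u\in D$, be an endpoint of that cell. Then $q$ and $s$ lie in the same cell of $A_{P_u}$, so $u$ probed $q$. The cell is therefore bounded by the nearest probes on the two sides of $s$, or by the ends of $(0,1)$. For $D=P$ its length is $1/Z_P(1)$. ∎

The third line of Table 2.1, with $\theta=1$, recovers the recurrence for delayed binary search [7].

### 4.2. Search for a Maximum

**Proposition 4.2.** *For every $X$ and $P$, $e(P)\ge1/(4Z_P(1))$.*

*Proof.* Let $\ell(x)=|\{y\in X:y_1\le x_1\}|$. This nondecreasing function of the first coordinate is uniformly distributed on $[0,1]$ when $x$ is uniform in $X$. For $0<s<1$ put
$$f_s(x)=\begin{cases}\ell(x),&\ell(x)\le s,\\-\ell(x),&\ell(x)>s.\end{cases} \tag{4.1}$$
Each set $\{f_s\ge t\}$ is the intersection of $X$ with a slab, and each level set is null. Thus $f_s$ is unimodal. An evaluation at $x$ reveals only whether $\ell(x)\le s$.

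Fix the random seed. By Theorem 4.1, $\ell(\hat x)$ takes at most $Z=Z_P(1)$ values. They cut $[0,1]$ into at most $Z+1$ gaps, of lengths $g_i$. The error equals $s-\ell(\hat x)$ if $\ell(\hat x)\le s$, and it exceeds $s$ otherwise. In both cases it is at least the distance from $s$ to the left end of its gap. Its average over a uniform $s$ is therefore at least
$$\frac12\sum_ig_i^2\ge\frac1{2(Z+1)}\ge\frac1{4Z}.$$
Averaging over the seed completes the proof. ∎

## 5. Recursive Inequality for the Expected Uncertainty

Rules 1 and 2 have a common form. The probes of a down-set $D$ determine a *size* $\sigma_D\in(0,1]$ and a *window* $W_D$. The probe $x_v$ is drawn from a fixed measure $\mu$ conditioned on $W_{P_v}$.

Fix $f$, and suppose that there are constants $w>0$, $0<\kappa\le1$ and $N\ge1$ for which the following conditions hold almost surely.

- **H1.** If $D'\subset D$, then $\sigma_D\le\sigma_{D'}$.
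- **H2.** $\mu(W_D)=w\sigma_D$.
- **H3.** For every $y\in(0,1)$ there are at most $N$ nonrandom sets, called *targets*, each of measure at least $\kappa wy$. Whenever $\sigma_D>y$, some target contains no probe of $D$ and lies in $W_{P_u}$ for all $u\in D$.

Put $\Lambda=\kappa^{-1}\ln(8N)$.

**Proposition 5.1.** *Under H1–H3, any two down-sets $D'\subsetneq D$ satisfy*
$$\mathbb E\sigma_D\ \le\ \Lambda\Bigg(\sum_{u\in D\setminus D'}\frac1{\mathbb E\sigma_{P_u}}\Bigg)^{-1}+\frac18\,\mathbb E\sigma_{D'}. \tag{5.1}$$

*Proof.* List $D\setminus D'$ as $u_1,\dots,u_k$ in an order that extends $P$. Let $\mathcal F_j$ be generated by the probes of $D'\cup\{u_1,\dots,u_j\}$. Write $\sigma_j$ and $W_j$ for the size and window of $P_{u_j}$. Both are $\mathcal F_{j-1}$-measurable. No experiment in $D'\cup\{u_1,\dots,u_{j-1}\}$ lies above $u_j$. Hence, given $\mathcal F_{j-1}$, the probe $x_{u_j}$ has the law $\mu$ conditioned on $W_j$.

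Fix $y\in(0,1)$ and a target $U$. Define
$$M_j=\mathbf 1\{\sigma_{D'}>y\}\prod_{i\le j}\Big(\mathbf 1\{U\subset W_i,\ x_{u_i}\notin U\}\,e^{\kappa y/\sigma_i}\Big).$$
If $U\subset W_j$, the conditional probability that $x_{u_j}\notin U$ is at most $1-\kappa y/\sigma_j\le e^{-\kappa y/\sigma_j}$. So $M_j$ is a nonnegative supermartingale, and $\mathbb EM_k\le\Pr(\sigma_{D'}>y)$.

Let $S=\sum_j1/\sigma_j$. Suppose that $\sigma_D>y$ and $S\ge\Lambda/y$. By H1 and H3, some target then has $M_k=e^{\kappa yS}\ge8N$. Markov's inequality and a union bound over the targets give
$$\Pr(\sigma_D>y)\le\Pr(\Lambda/S>y)+\tfrac18\Pr(\sigma_{D'}>y).$$
Integration over $y$ yields
$$\mathbb E\sigma_D\le\Lambda\,\mathbb E(1/S)+\tfrac18\mathbb E\sigma_{D'}.$$

By the Cauchy–Schwarz inequality, $1/S$ is the minimum of $\sum_j\pi_j^2\sigma_j$ over all weights with $\sum_j\pi_j=1$. It is therefore a concave function of $(\sigma_1,\dots,\sigma_k)$. Jensen's inequality gives $\mathbb E(1/S)\le(\sum_j1/\mathbb E\sigma_j)^{-1}$, and (5.1) follows. ∎

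The last step needs no independence among the sizes $\sigma_j$. This is what allows the pasts of different experiments to overlap arbitrarily.

**Proposition 5.2.** *Under H1–H3, if $0<\theta\le1/(4\Lambda)$, then $\mathbb E\sigma_D\le2/Z_D(\theta)$ for every down-set $D$.*

*Proof* (by induction on $|D|$). Write $Z_D$ for $Z_D(\theta)$. If $Z_D\le2$, the claim follows from $\sigma_D\le1$.

Otherwise, delete maximal elements of $D$ one at a time, and stop at the first down-set $D'$ with $Z_{D'}\le Z_D/2$. Such a set is reached because $Z_\emptyset=1$. Since $\theta\le1$, (2.2) gives $Z_{D'}\ge Z_D/4$. By the induction hypothesis, $\mathbb E\sigma_{D'}\le8/Z_D$. By the induction hypothesis and (2.1),
$$\sum_{u\in D\setminus D'}\frac1{\mathbb E\sigma_{P_u}}\ge\frac12\sum_{u\in D\setminus D'}Z_{P_u}=\frac{Z_D-Z_{D'}}{2\theta}\ge\frac{Z_D}{4\theta}.$$
Now (5.1) gives $\mathbb E\sigma_D\le(4\Lambda\theta+1)/Z_D\le2/Z_D$. ∎

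## 6. Complexity of the Randomized Search

### 6.1. One Variable

**Theorem 6.1.** *For every schedule $P$ and every strictly unimodal function, Rule 1 produces an interval $I_P$ that contains the maximizer and satisfies*
$$\mathbb E\,\mu(I_P)\le2/Z_P(1/56).$$

*Proof.* An increasing change of variable turns $\mu$ into Lebesgue measure on $(0,1)$. Take $W_D=I_D$ and $\sigma_D=\mu(I_D)$. Then H1 and H2 hold with $w=1$.

As targets take those of the intervals $(s+jy/4,\ s+(j+1)y/4)$, $j=-2,-1,0,1$, that lie in $(0,1)$. If $\sigma_D>y$, then $I_D$ contains $(s-y/2,s)$ or $(s,s+y/2)$, and so it contains two disjoint targets. One of them has no probe of $D$, since $I_D$ has at most one. That target lies in $I_D\subset I_{P_u}$ for all $u\in D$.

Thus H3 holds with $N=4$ and $\kappa=1/4$. Since $4\Lambda=16\ln32<56$, Proposition 5.2 applies. ∎

### 6.2. Several Variables

**Proposition 6.2.** *For every unimodal $f$, Rule 2 satisfies H1–H3, with $\mu$ equal to volume and*
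$$\sigma_D=|\Delta_D|,\quad W_D=\beta\Delta_D,\quad w=\beta^d,\quad N=(129d^3)^d,\quad\kappa=(1760d^7)^{-d}.$$

The proof is given in Appendix A1.

*Proof of Theorem 1.1.* The lower bound is Proposition 4.2. For the upper bound, put $\theta=1/(4\Lambda)$ and $K=2\alpha^d$. By (3.2), Propositions 5.2 and 6.2, and (2.5),
$$\mathbb E\operatorname{err}(\hat x)\le\min\Big\{1,\frac K{Z_P(\theta)}\Big\}\le\frac2{1+Z_P(\theta)/K}\le\frac2{Z_P(\theta/K)}.$$
Take $m_d=\lceil K/\theta\rceil=\lceil8\alpha^d\Lambda\rceil$, which is $(2d)^{O(d)}$. ∎

## 7. Deterministic Search on a Known Schedule

In one variable, knowledge of the schedule can replace randomization.

**Theorem 7.1.** *For every schedule $P$ there is a deterministic strategy that locates the maximizer of every strictly unimodal function on $(0,1)$ within an interval of length at most $2/Z_P(1/2)$. No deterministic strategy guarantees a length less than $1/Z_P(1)$.*

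*Proof.* The lower bound follows from Theorem 4.1 applied to the functions (4.1).

For the upper bound, build disjoint sets $A_v$ in an order that extends $P$, and write $A_D=\bigcup_{u\in D}A_u$. If $A_{P_v}$ has $n$ points, number its gaps in $(0,1)$ from $0$ to $n$, left to right. Form $A_v$ by choosing one new point in each even gap. Then $|A_v|\ge(n+1)/2$, and (2.1) gives $|A_P|+1\ge Z_P(1/2)$. Move the points of $A_P$ to equally spaced positions without changing their order.

Rank points by their values, and break ties in favor of the left point. A minimal experiment $v$ probes the only point of $A_v$. Any other experiment $v$ takes the best probe of $P_v$. This probe borders exactly one even gap of $A_{P_v}$, and $v$ probes the point of $A_v$ in that gap.

We claim that every nonempty down-set $D$ probes the best point $b$ of $A_D$ and the neighbors of $b$ in $A_D$. The proof is by induction on $|D|$. Let $q\in A_u$, $u\in D$, be one of these points. If $u$ is minimal, it probes $q$.

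Otherwise let $(q^-,q^+)$ be the gap of $A_{P_u}$ that contains $q$. No point of $A_D$ lies strictly between $q$ and $b$, so $b\in[q^-,q^+]$. The ranks of the points of $A_D$ increase up to $b$ and decrease after it. Hence the best point of $A_{P_u}$ is $q^-$ or $q^+$. By induction it is the best probe of $P_u$, so $u$ probes $q$. This proves the claim.

For $D=P$, the claim shows that the interval of uncertainty has length $2/(|A_P|+1)$. ∎

**Remark 7.1.** The argument $1/2$ cannot be increased. For $T$ rounds of $2r$ probes, the infimum of the worst-case length is $(r+1)^{-T}=1/Z_P(1/2)$ [3,4]. For sequential search, Kiefer's length is of order $1/Z_P\big((\sqrt5-1)/2\big)$ [2]. So no single value of $\theta$ gives the deterministic minimax length, up to a constant factor, for all schedules.

## 8. Concave Functions

For a concave function, accuracy is usually measured by the *gap* $\sup f-f(\hat x)$. The same law holds, with exponent $1/d$.

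**Theorem 8.1.** *Let $P$ be any schedule.*

1) *For every concave $f:X\to[0,1]$, Rule 2, with ties in value broken by the first coordinate, has expected gap at most $\big(2/Z_P(1/m_d)\big)^{1/d}$.*

2) *Let $X$ be a cube and let $\delta>0$. There are $c,M>0$, depending only on $d$ and $\delta$, with the following property. Every randomized strategy, even one that receives all supergradients at its probes, has expected gap at least $c\,Z_P(M)^{-(1+\delta)/d}$ for some concave $f:X\to[0,1]$.*

*Proof of part 1.* For $t<\sup f$, concavity places $\{f=t\}$ in the boundary of $L_t$, so this set is null. If the maximum is attained, add to $f$ the function $\ell$ of Section 4.2 on the set of maximizers. The resulting function $\tilde f$ is unimodal. The rule acts on $f$ almost surely as it does on $\tilde f$, and the error for $f$ is at most the error for $\tilde f$.

Suppose that $f(x^*)>f(\hat x)+g$ for some $x^*\in X$ and $g\in(0,1)$. By concavity, $f>f(\hat x)$ on $(1-g)x^*+gX$, which has volume $g^d$. Hence the gap is at most $\operatorname{err}(\hat x)^{1/d}$. Theorem 1.1 and Jensen's inequality complete the proof. ∎

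Part 2 is proved in Appendix A2. By (2.4), the logarithm of the reciprocal minimax gap on a cube is $\Theta_d(\ln Z_P(1))$, up to an additive constant. This determines, in fixed dimension, the order of the number of correct digits attainable by noiseless convex optimization on every dependency graph in the sense of [16].

## 9. Communication Networks and Speed-up

### 9.1. Growth of the Number of Chains

Let each of $p$ processors make one probe at every step $t=1,\dots,T$. Processor $j$ can use a result of processor $i$ after $\tau_{ij}$ steps. The $\tau_{ij}$ are positive integers with $\tau_{ii}=1$ and $\tau_{ik}\le\tau_{ij}+\tau_{jk}$. The schedule is defined by
$$(i,t)<(j,t')\quad\Longleftrightarrow\quad t'-t\ge\tau_{ij}.$$
Denote its chain polynomial by $Z_T(\theta)$ and its minimax error by $e_T$. Let $H(z)$ be the matrix with entries $z^{1-\tau_{ij}}$, and let $\rho(\cdot)$ denote the spectral radius.

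**Proposition 9.1.** *For $\theta>0$, the limit $\lambda(\theta)=\lim_TZ_T(\theta)^{1/T}$ exists, and $Z_T(\theta)\ge\lambda(\theta)^T$. The limit is the unique root $z>1$ of*
$$\theta\,\rho(H(z))=z-1. \tag{9.1}$$

*Proof.* Cutting chains at time $T$ gives $Z_{T+T'}\le Z_TZ_{T'}$. So the limit exists and equals $\inf_TZ_T^{1/T}$. The chains of one processor show that it is at least $1+\theta$.

For $z>1$ we have $\sum_{g\ge\tau}z^{-g}=z^{1-\tau}/(z-1)$. Summation over the processors and time increments of a chain gives
$$\sum_{T\ge0}Z_T(\theta)z^{-T}=\frac z{z-1}\Bigg(1+\frac\theta{z-1}\sum_{k\ge0}\mathbf 1^{\top}\Big(\frac{\theta H(z)}{z-1}\Big)^k\mathbf 1\Bigg).$$
This converges exactly when $\theta\rho(H(z))<z-1$. The function $\rho(H(z))/(z-1)$ is continuous and strictly decreases from $\infty$ to $0$, which proves (9.1). ∎

By Theorem 4.1, $\lambda(1)$ is the exact asymptotic factor by which optimal deterministic root search shrinks its interval in each step.

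### 9.2. Speed-up of a Graph

Let the processors be the vertices of a connected graph $G$, and let a message cross one link per step. Then $\tau_{ij}=\max\{1,\operatorname{dist}(i,j)\}$. Call any limit point of $-T^{-1}\ln e_T$ a *rate* of $G$. The *speed-up* is the ratio of a rate of $G$ to a rate of a single processor.

**Theorem 9.2.** *Let $\rho$ be the spectral radius of the adjacency matrix $A_G$. Every rate $\gamma$ of $G$ satisfies*
$$\max\Big\{\ln(\rho+2)-\ln m_d,\ \frac{\ln(\rho+2)}{m_d}\Big\}\le\gamma\le\ln(2\rho+2).$$
*Rule 2 achieves the lower bound. Hence $\gamma=\ln(\rho+2)+O_d(1)$, and the speed-up is $\Theta_d(\ln(\rho+2))$.*

*Proof.* For $z>\max\{1,\rho\}$ we have, entry by entry,
$$I+A_G\le H(z)\le I+\sum_{k\ge1}z^{1-k}A_G^k.$$
At $z=\rho+2$, the first inequality gives $\rho(H(z))\ge z-1$. At $z=2\rho+2$, the second gives
$$\rho(H(z))\le1+\frac{\rho}{1-\rho/z}\le z-1.$$
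By (9.1), $\rho+2\le\lambda(1)\le2\rho+2$. Now apply Theorem 1.1, and use (2.4) with $h=T$. ∎

**Table 9.1. Rate as a function of the number of processors $p\ge2$.**

| Network | Spectral radius | Rate, up to $O_d(1)$ |
|---|---|---|
| Bus (complete graph) | $p-1$ | $\ln p$ |
| Star | $\sqrt{p-1}$ | $\frac12\ln p$ |
| Hypercube | $\log_2p$ | $\ln\ln p$ |
| Linear array, mesh, any graph of bounded degree | $O(1)$ | constant |

Thus, when a link takes as long as an evaluation, exchanges between neighbors in a linear array give only a bounded speed-up. The same is true of expanders of bounded degree. The logarithmic speed-up in [1] relies on the bus.

**Example 9.1.** If a message crosses $k$ links per step, Theorem 9.2 applies to the $k$-th power of $G$. For a linear array with $k<p$, this power has spectral radius between $k$ and $2k$. The rate is $\ln k+O_d(1)$.

**Example 9.2.** Let $p\ge2$ processors share a memory, but start their experiments of unit duration at evenly staggered times. This is the problem of [6] with delay $p-1$. By Table 2.1, the number of chains grows at the exponential rate $g$ per unit time, where $e^g(1-e^{-g/p})=1$. Since $g/p\le\ln2$, we have $p\le ge^g\le2p$. By Theorem 1.1 and (2.4), the optimal rate per unit time is
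$$\ln p-\ln\ln p+O_d(1).$$
Compared with synchronous rounds, staggering costs $\ln\ln p+O_d(1)$ in the rate.

## 10. Search on an Unbounded Domain

Let $f$ be strictly unimodal on $(0,\infty)$. Apply Rule 1 with $\mu((x,\infty))=1/\ln(e+x)$, and put $q(s)=(s+4)\ln^2(s+4)$. The rule needs no separate scanning mode.

**Proposition 10.1.** *Let $P$ be any schedule.*

1) *The interval $I_P$ has length greater than $1$ with probability at most $2q(s)/Z_P(1/56)$.*

2) *On a network of Section 9.1, the pooled results confine $s$ to an interval of length at most $1$ after at most $\log_\lambda(2q(s))+58$ steps in expectation, where $\lambda=\lambda(1/56)$.*

3) *For every randomized strategy that reports a unit interval, and every $n>0$, there is a strictly unimodal function with $s<n$ for which the interval contains $s$ with probability at most $Z_P(1)/n$.*

*Proof.* 1) If $I_P$ is longer than $1$, it contains a unit interval inside $(0,s+1)$. The density of $\mu$ there is at least $1/q(s)$. Apply Theorem 6.1 and Markov's inequality.

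2) Sum $\min\{1,2q(s)\lambda^{-T}\}$ over $T\ge0$, and use $\lambda\ge57/56$.

3) Use the functions (4.1) with $\ell(x)=x$ and with $s$ uniform in $(0,n)$. For each seed, at most $Z_P(1)$ unit intervals can be reported. ∎

For a bus, the bound in part 2 is $(1+o(1))\log_{1+p/56}s$ as $s\to\infty$. As $p\to\infty$, its leading coefficient is asymptotically one half of that of the balanced algorithm in [1]. In sequential search the same factor of two is removed in [9,10].

**Remark 10.1.** The projective map $x\mapsto x/(1+\sum_ix_i)$ takes $(0,\infty)^d$ onto an open simplex and preserves convex sets and null sets. Hence Theorem 1.1 also holds on $(0,\infty)^d$, with the error measured by the probability density $d!\,(1+\sum_ix_i)^{-d-1}$.

## Appendix

### A1. Proof of Proposition 6.2

A detecting simplex remains detecting when probes are added, which gives H1. Also $0<|\Delta_D|\le|\Delta_0|\le1$, and H2 is immediate. It remains to verify H3.

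#### A1.1. The Targets

Fix $y\in(0,1)$. Level sets are null, so $|L_t|$ is continuous in $t$. Choose $t^*$ with $|L_{t^*}|=y$, and write $L=L_{t^*}$.

John's theorem [20] states that a compact convex set with nonempty interior contains the unit ball $B$ and lies in $dB$, in suitable affine coordinates. Use such coordinates for the closure of $L$. Then
$$\operatorname{int}B\subset L\subset dB,\qquad|B|\ge y/d^d.$$

Put $\varepsilon=1/(8d)$ and choose a maximal $\varepsilon/2$-separated subset of $4d^2B$. By comparison of volumes it has at most $(1+128d^3)^d\le N$ points. The targets are the closed balls of radius $\varepsilon/2$ about these points. They lie in $5d^2B$, and each has volume at least
$$(16d^2)^{-d}y=\kappa\beta^dy.$$

From now on assume that $\sigma_D>y$.

#### A1.2. Every Window Contains All Targets

Let $u\in D$ and $\Delta=\Delta_{P_u}$. By H1, $|\Delta|>y$. If $\Delta$ is detecting, Proposition 3.1 gives $|L_{t(\Delta)}|>y$, and hence $L\subset L_{t(\Delta)}\subset\alpha\Delta$. If $\Delta=\Delta_0$, then $L\subset\alpha\Delta$ by (3.1). In both cases $B\subset\alpha\Delta$.

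Let $c$ be the centroid of $\Delta$, and put $K=\Delta-c$. The vertices of $K$ sum to zero, so $-K\subset dK$. Since $0\in c+\alpha K$, we have $-c\in\alpha K$ and $c\in\alpha dK$. Therefore $B\subset\alpha(d+1)K$, and
$$5d^2B-c\subset\alpha\big(5d^2(d+1)+1\big)K\subset\beta K.$$
Thus $5d^2B\subset\beta\Delta=W_{P_u}$.

#### A1.3. Some Target Contains No Probe

Suppose that every target contains a probe of $D$. Then every point of $4d^2B$ is within distance $\varepsilon$ of such a probe.

A regular simplex centered at $0$ with circumradius $1/2$ has inradius $4\varepsilon$. Replace each of its vertices by a probe within distance $\varepsilon$, and call the resulting simplex $\Delta$. The support function changes by at most $\varepsilon$, so $3\varepsilon B\subset\Delta$. The vertices have norm at most $5/8$, so $\Delta\subset L$ and $t(\Delta)\ge t^*$. The centroid $c$ has norm at most $\varepsilon$. Hence
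$$2\varepsilon B\subset\Delta-c\subset\tfrac34B.$$
Every boundary point $z$ of $\alpha\Delta$ therefore satisfies
$$\tfrac52d-\varepsilon\le\|z\|\le\tfrac{15}2d^2+\varepsilon\le8d^2.$$

In particular $z/2\in4d^2B$, and there is a probe $q$ of $D$ within distance $\varepsilon$ of $z/2$. The convex hull of $\Delta\cup\{z\}$ contains $z/2+\frac32\varepsilon B$, so it contains $q$. Moreover,
$$\|q\|\ge\tfrac54d-\tfrac32\varepsilon>d.$$
Hence $q\notin L$, and $f(q)<t^*\le t(\Delta)$.

So $\Delta$ is detecting for $D$, and $\sigma_D\le|\Delta|\le|L|=y$. This contradiction proves H3. ∎

### A2. Proof of Theorem 8.1, Part 2

We hide the optimum in nested cubes, as in the classical lower bounds of [11], and count the chains along which a strategy can uncover it. Let $X=[-1,1]^d$, and let $\|\cdot\|$ be the maximum norm. Choose $0<\eta<1/8$ so small that $\pi=(8\eta)^d$ satisfies
$$2\pi<1,\qquad\eta/2\ge(2\pi)^{(1+\delta)/d}. \tag{A.1}$$
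Put $M=1/\pi$, and let $n$ be the least integer with $(2\pi)^nZ_P(M)\le1/4$.

#### A2.1. The Random Function

Put $r_j=\eta^j$ and $c_0=0$. Given $c_0,\dots,c_j$, draw $c_{j+1}$ uniformly from the cube $\|x-c_j\|\le r_j/8$. Let $Q_j$ be the cube $\|x-c_j\|\le r_j$. The cube $Q_{j+1}$ lies within distance $r_j/4$ of $c_j$, so the cubes are nested. Define
$$a_0=0,\qquad a_{j+1}=a_j+2^{-j}r_j/4,$$
$$g_j(x)=a_j+2^{-j}\|x-c_j\|,\qquad f^{(k)}=1-\max_{j\le k}g_j.$$

The function $f=f^{(n)}$ is concave. It maps $X$ into $[0,1]$, because on $X$ we have $0\le g_0\le1$ and $g_j\le\frac4{15}+\frac58<1$ for $j\ge1$.

For $j<n$ we have $g_j(c_n)\le a_{j+1}\le a_n$. Hence $\max f=f(c_n)=1-a_n$, and every point outside $Q_n$ has gap at least $(\eta/2)^n$.

If $x\notin Q_j$, then
$$g_{j+1}(x)\le a_j+2^{-j}\Big(\frac{r_j}4+\frac{\|x-c_j\|}2+\frac{r_j}{16}\Big)\le g_j(x).$$
So $f=f^{(k)}$ on the open complement of $Q_k$, and the two functions have the same supergradients there.

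#### A2.2. Chains of Discoveries

Fix the seed of the strategy. Treat $\hat x$ as the probe of a new experiment above all others. The enlarged schedule has chain polynomial $(1+\theta)Z_P(\theta)$.

Let $k(x)$ be the least $j$ with $x\notin Q_j$, and put $k(x)=n+1$ if $x\in Q_n$. Let $K_v=\max_{u<v}k(x_u)$, with $K_v=0$ for a minimal $v$. Let $x_v^{(k)}$ be the probe of $v$ when the strategy is run on $f^{(k)}$. It depends only on $c_0,\dots,c_k$. If $K_v=k\le n$, all probes below $v$ lie outside $Q_k$. The runs on $f$ and $f^{(k)}$ then agree below $v$, so $x_v=x_v^{(k)}$.

Suppose that $\hat x\in Q_n$. Start from an experiment $v$ that is minimal among those with $x_v\in Q_n$; then $K_v\le n$. As long as $K_v>0$, pass to an experiment $u$ that is minimal among those below $v$ with $k(x_u)=K_v$; then $K_u<K_v$. This produces a chain $v_1<\dots<v_l$ and integers $0=k_0<k_1<\dots<k_l=n+1$ such that
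$$x_{v_i}^{(k_{i-1})}\in Q_{k_i-1},\qquad i=1,\dots,l. \tag{A.2}$$

Now fix a chain and such integers. Given $c_0,\dots,c_j$, any prescribed point lies in $Q_{j+1}$ with probability at most $\pi$. The $i$-th event in (A.2) is determined by $c_0,\dots,c_{k_i-1}$. Since the cubes are nested, its probability given $c_0,\dots,c_{k_{i-1}}$ is at most $\pi^{k_i-k_{i-1}-1}$. All $l$ events therefore hold with probability at most $\pi^{n+1-l}$.

For each chain there are at most $2^n$ choices of the integers. Summation over the chains gives
$$\Pr(\hat x\in Q_n)\le2^n\pi^{n+1}(1+M)Z_P(M)\le2(2\pi)^nZ_P(M)\le\tfrac12.$$
By (A.1) and the minimality of $n$, the expected gap is at least
$$\frac12\Big(\frac\eta2\Big)^n\ge\frac12\Big(\frac\pi{2Z_P(M)}\Big)^{(1+\delta)/d}.$$
Averaging over the seed shows that some fixed choice of $c_1,\dots,c_n$ gives at least this expected gap. ∎
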